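\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\st}{S}
\newcommand{\T}{\intercal}
\newcommand{\sig}{\sigma_\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Symmetry of the Noise Explains Class-Balance Bias\\ in Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much the elastic net shrinks the coefficient of a binary feature depends on
how that feature is scaled. Larsson and Wallin made this precise by finding the
limit of the expected coefficient as the feature becomes completely imbalanced.
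Their proof evaluates the expectation in closed form and applies L'H\^opital's
rule to its parts, case by case. In this paper we give a proof of a few lines
that evaluates no integral and takes no derivative. After a change of sign in
the noise, the expectation becomes that of a bounded function lying between two
nearby step functions. This settles all scalings at once and gives an error bound
that is uniform in the penalties. We also give short proofs of the accompanying
results on variance and on the weighted elastic net. Finally, we correct two
boundary cases: the original bias statement must exclude the unpenalized model,
and one variance limit stated to be infinite is finite.
\end{abstract}

\section{Introduction}

Penalized regression charges for the size of a coefficient, and that size depends
on the unit in which the feature is measured. Features are therefore usually
normalized first. Given a response \(\bm y\in\mathbb R^n\) and a normalized
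\(n\times p\) design \(\tilde{\bm X}\), the elastic net \citep{zou2005} solves
\begin{equation}
  \label{eq:enet}
  \operatorname*{minimize}_{\beta_0\in\mathbb R,\ \bm\beta\in\mathbb R^p}\
  \frac12\lVert\bm y-\beta_0\bm 1-\tilde{\bm X}\bm\beta\rVert_2^2
  +\lambda_1\lVert\bm\beta\rVert_1+\frac{\lambda_2}{2}\lVert\bm\beta\rVert_2^2 ,
\end{equation}
where \(\lambda_1,\lambda_2\ge0\). Its special cases include the lasso
\citep{tibshirani1996}, with \(\lambda_2=0\), and ridge regression, with
\(\lambda_1=0\).

\citet{larsson2025} showed that the normalization matters greatly for a binary
feature whose entries are nearly all equal. Take, for example, an orthogonal
lasso problem with noise level \(\sig\) and \(\lambda_1=\sig\sqrt n\). By their
main theorem, the expected estimate tends, with growing imbalance, to zero if the
feature is left unscaled, to about 32\% of the true effect if it is divided by its
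standard deviation, and to the whole effect if it is divided by its variance.

The proof of that theorem, and we know of no other, starts from the exact mean
of a soft-thresholded normal variable, a formula of the kind derived by
\citet{bruce1996}. The formula has four terms, which can diverge individually.
They are grouped into indeterminate quotients, each of which is treated with
L'H\^opital's rule over several ranges of the scaling exponent. For
standardization, two of the resulting limits then cancel. We avoid all of this by
making the cancellation before the expectation is taken.

The paper makes three contributions.
\begin{enumerate}
  \item We prove the bias theorem from the symmetry of the noise and the
        elementary bound of a ramp function by two step functions
        (Section~\ref{sec:binary}). The argument occupies
        Appendix~\ref{app:bias}, and its only input is the standard formula for
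        the estimator, derived in Appendix~\ref{app:solution}.
  \item We obtain from the same argument a nonasymptotic error bound that does
        not depend on the penalties or the scaling, and we derive the variance
        limits without computing a normal integral (Section~\ref{sec:binary}).
  \item We treat the weighted elastic net in the same way and correct its
        limiting variance at the critical weight (Section~\ref{sec:weighted}).
\end{enumerate}

\section{Normalization}

We keep the terminology of \citet{larsson2025}. Let \(\bm x_1,\dots,\bm x_p\) be
the columns of the original design \(\bm X\).

\begin{definition}[Normalization]
  To \emph{normalize} feature \(j\) with center \(c_j\) and scale \(s_j>0\) is to
  replace it by \(\tilde{\bm x}_j=(\bm x_j-c_j\bm 1)/s_j\).
\end{definition}

Because the intercept is not penalized, the centers have no effect on the other
coefficients, and we take \(c_j\) to be the mean \(\bar x_j\). We report estimates
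in the original units: \(\hat\beta_j\) is the \(j\)th coefficient of the solution
to \eqref{eq:enet}, divided by \(s_j\). In these units, \eqref{eq:enet} reads
\begin{equation}
  \label{eq:weighted}
  \operatorname*{minimize}_{\beta_0\in\mathbb R,\ \bm\beta\in\mathbb R^p}\
  \frac12\lVert\bm y-\beta_0\bm 1-\bm X\bm\beta\rVert_2^2
  +\lambda_1\sum_{k=1}^p u_k|\beta_k|+\frac{\lambda_2}{2}\sum_{k=1}^p v_k\beta_k^2
\end{equation}
with \(u_k=s_k\) and \(v_k=s_k^2\). With general positive weights,
\eqref{eq:weighted} is the \emph{weighted elastic net}, so one calculation will
serve for both methods.

\section{Ridge, Lasso, and Elastic Net Regression}

Our assumptions are those of \citet{larsson2025}. The response is
\(\bm y=\beta_0^*\bm 1+\bm X\bm\beta^*+\bm\varepsilon\), where the design and the
true coefficients are fixed and the errors are independent
\(\mathrm{Normal}(0,\sig^2)\) variables with \(\sig>0\). The centered features
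\(\bm z_k=\bm x_k-\bar x_k\bm 1\) are mutually orthogonal. We write \(\Phi\) for
the standard normal distribution function, \(x_+=\max(x,0)\), and
\begin{equation}
  \label{eq:soft}
  \st_h(x)=\sign(x)(|x|-h)_+=(x-h)_+-(-x-h)_+,\qquad h\ge0,
\end{equation}
for soft thresholding.

Fix a feature \(j\) with sample variance \(\nu=\lVert\bm z_j\rVert_2^2/n>0\).
The solution of \eqref{eq:weighted} is (Appendix~\ref{app:solution})
\begin{equation}
  \label{eq:rep}
  \hat\beta_j=r\tau\,\st_h(a+W),\qquad W\sim\mathrm{Normal}(0,1),
\end{equation}
where
\begin{equation}
  \label{eq:params}
  \tau=\frac{\sig}{\sqrt{n\nu}},\qquad
  a=\frac{\beta_j^*}{\tau},\qquad
  r=\frac{n\nu}{n\nu+\lambda_2v_j},\qquad
  h=\frac{\lambda_1u_j}{\sig\sqrt{n\nu}} .
\end{equation}
Here \(\tau\) is the standard error of least squares, \(a\) and \(h\) are the
signal and the threshold in units of \(\tau\), and \(r\in(0,1]\) is the ridge
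shrinkage factor.

\subsection{Binary Features}
\label{sec:binary}

Suppose that \(\bm x_j\) has entries in \(\{0,1\}\), and let its \emph{class
balance} \(q\in(0,1)\) be the fraction of entries equal to one. Then
\(\nu=q-q^2\). We use the scales \(s_j=\nu^\delta\) with \(\delta\ge0\), for which
\begin{equation}
  \label{eq:rh}
  r=\frac{n}{n+\lambda_2\nu^{2\delta-1}},\qquad
  h=b\,\nu^{\delta-1/2},\qquad\text{where}\quad
  b=\frac{\lambda_1}{\sig\sqrt n}.
\end{equation}
As in the original work, the limit \(q\to1^-\) treats \(q\) as a real parameter
in the distribution \eqref{eq:rep}, with \(n\) and all other parameters fixed.
Thus \(\nu\to0\), \(\tau\to\infty\), and \(a\to0\).

We begin with the main result, Theorem~3.1 of \citet{larsson2025}.

\begin{theorem}
  \label{thm:bias}
  Let \(\bm x_j\) be binary and \(s_j=(q-q^2)^\delta\) with \(\delta\ge0\). For
  any \(\lambda_1,\lambda_2\ge0\) that are not both zero,
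  \[
    \lim_{q\to1^-}\E\hat\beta_j=
    \begin{cases}
      0 & \text{if } 0\le\delta<\frac12,\\[2pt]
      \dfrac{2n\beta_j^*}{n+\lambda_2}\,
      \Phi\!\left(-\dfrac{\lambda_1}{\sig\sqrt n}\right)
        & \text{if } \delta=\frac12,\\[8pt]
      \beta_j^* & \text{if } \delta>\frac12.
    \end{cases}
  \]
  If \(\lambda_1=\lambda_2=0\), then \(\E\hat\beta_j=\beta_j^*\) for all \(q\) and
  \(\delta\).
\end{theorem}

The original statement asserts the displayed formula for
\(\lambda_1=\lambda_2=0\) too. The estimator is then ordinary least squares, so
the formula holds for \(\delta\ge1/2\) but fails for \(\delta<1/2\) unless
\(\beta_j^*=0\). Theorem~\ref{thm:bias} therefore covers every case of the
original and agrees with it wherever it is true.

The proof rests on the inequality
\begin{equation}
  \label{eq:sandwich}
  2r\beta_j^*\,\Phi(-h-a)\ \le\ \E\hat\beta_j\ \le\ 2r\beta_j^*\,\Phi(-h+a),
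\end{equation}
whose two sides come together as \(a\to0\). It also explains the theorem. Since
\(2\Phi(-h)\) is the probability of selecting a feature that has no effect, the
expected estimate is approximately the true effect, times the ridge factor, times
this probability. By \eqref{eq:rh}, both factors depend on \(q\) only through
\(\nu^{\delta-1/2}\), which is why the transition is at \(\delta=1/2\).

The price of a larger \(\delta\) is described by Theorem~3.2 of
\citet{larsson2025} and their corollary for ridge regression, which we prove in
Appendices~\ref{app:variance} and~\ref{app:ridge}.

\begin{theorem}
  \label{thm:variance}
  In the setting of Theorem~\ref{thm:bias}, let \(\lambda_1>0\). Then
  \[
    \lim_{q\to1^-}\Var\hat\beta_j=
    \begin{cases}
      0 & \text{if } 0\le\delta<\frac12,\\
      \infty & \text{if } \delta\ge\frac12.
    \end{cases}
  \]
\end{theorem}

\begin{corollary}[Ridge Regression]
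  \label{cor:ridge}
  If instead \(\lambda_1=0\) and \(\lambda_2>0\), then
  \[
    \lim_{q\to1^-}\Var\hat\beta_j=
    \begin{cases}
      0 & \text{if } 0\le\delta<\frac14,\\
      n\sig^2/\lambda_2^2 & \text{if } \delta=\frac14,\\
      \infty & \text{if } \delta>\frac14.
    \end{cases}
  \]
\end{corollary}

\subsection{The Weighted Elastic Net}
\label{sec:weighted}

As an alternative to scaling a binary feature, \citet{larsson2025} propose the
weights \(u_j=v_j=\nu^\omega\) in \eqref{eq:weighted}. Only \eqref{eq:rh} changes,
and it becomes
\begin{equation}
  \label{eq:rh-weighted}
  r=\frac{n}{n+\lambda_2\nu^{\omega-1}},\qquad h=b\,\nu^{\omega-1/2}.
\end{equation}
For \(t\ge0\), let
\(V(t)=\Var\st_t(W)=\E\bigl[(|W|-t)_+^2\bigr]\), and note that \(0<V(t)\le1\).

\begin{theorem}
  \label{thm:weighted}
  Let \(\bm x_j\) be binary, \(\lambda_1,\lambda_2>0\), and
  \(u_j=v_j=(q-q^2)^\omega\) with \(\omega\ge0\). Then
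  \[
    \lim_{q\to1^-}\E\hat\beta_j=
    \begin{cases}
      0 & \text{if } 0\le\omega<1,\\
      \frac{n\beta_j^*}{n+\lambda_2} & \text{if } \omega=1,\\
      \beta_j^* & \text{if } \omega>1,
    \end{cases}
    \qquad
    \lim_{q\to1^-}\Var\hat\beta_j=
    \begin{cases}
      0 & \text{if } 0\le\omega<\frac12,\\
      \frac{n\sig^2}{\lambda_2^2}\,V(b) & \text{if } \omega=\frac12,\\
      \infty & \text{if } \omega>\frac12.
    \end{cases}
  \]
\end{theorem}

This agrees with Theorem~3.3 of \citet{larsson2025} except at \(\omega=1/2\),
where they state that the variance diverges. Their argument takes the numerator
of the variance to have a positive limit while the denominator vanishes. At this
weight, however, both are of order \(\nu\).

\section{Discussion}

The limit of the expected coefficient does not require a closed form for the
expectation. The two tails of the soft-thresholding operator make contributions
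that can be large and have opposite signs, and reflecting one onto the other
leaves a bounded remainder. Normality is used in \eqref{eq:sandwich} only to name
the distribution function: the inequality holds for any symmetric, integrable
\(W\), with its distribution function in place of \(\Phi\).

The limit theorems, apart from the corrections noted above, are due to
\citet{larsson2025}, and the tools we apply to them are old ones. The formula for
the estimator under orthogonality is classical
\citep{donoho1994,tibshirani1996,zou2005}. The closest relative of
\eqref{eq:sandwich} that we know is Theorem~2 of \citet{chen2020}, which uses
symmetry of the noise to bound the mean of a clipped gradient from below by the
signal times a probability. In one dimension, clipping is the identity minus soft
thresholding, but their bound is one-sided and does not determine the limit.
Bounding a difference of ramps by step functions is also familiar, for instance
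as the comparison of a call spread with digital options. One could instead reach
\eqref{eq:sandwich} by differentiating under the expectation with respect to the
signal, a standard device in the study of thresholding risk \citep{donoho1994},
and applying the mean value theorem. The reflection makes both steps unnecessary.

We have kept the assumptions of the original theorem, including orthogonality.
For fixed \(n\), an actual design has \(q\le1-1/n\), so the limit is an
idealization. The error bound \eqref{eq:error} below, however, holds for every
such design and shows when the idealization is accurate.

\appendix

\section{Solution to the Elastic Net}
\label{app:solution}

Absorb the feature means into the intercept. Since
\(\bm 1,\bm z_1,\dots,\bm z_p\) are mutually orthogonal, the part of
\eqref{eq:weighted} that involves \(\beta_j\) is
\[
  \tfrac12(n\nu+\lambda_2v_j)\beta_j^2-(\bm z_j^\T\bm y)\beta_j
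  +\lambda_1u_j|\beta_j| .
\]
The best sign for \(\beta_j\) is that of \(\bm z_j^\T\bm y\), and minimizing the
remaining quadratic over \(|\beta_j|\ge0\) gives
\[
  \hat\beta_j=\frac{\st_{\lambda_1u_j}(\bm z_j^\T\bm y)}{n\nu+\lambda_2v_j}.
\]
By orthogonality again,
\(\bm z_j^\T\bm y=n\nu\beta_j^*+\bm z_j^\T\bm\varepsilon=\sig\sqrt{n\nu}\,(a+W)\),
where \(W=\bm z_j^\T\bm\varepsilon/(\sig\sqrt{n\nu})\) is standard normal. Since
\(\st_{ch}(cx)=c\,\st_h(x)\) for \(c>0\), this is \eqref{eq:rep}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bias}}
\label{app:bias}

Since \(\st_h\) is odd and \(W\) is symmetric, \(\E\hat\beta_j\) is odd in
\(\beta_j^*\), so we may assume that \(\beta_j^*\ge0\). Apply \eqref{eq:soft} to
\(a+W\) and replace \(W\) by \(-W\) in the second term, which does not change its
expectation:
\[
  \E\st_h(a+W)=\E\bigl[(W-h+a)_+-(W-h-a)_+\bigr].
\]
The expression in brackets lies in \([0,2a]\). It equals \(2a\) when \(W\ge h+a\)
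and \(0\) when \(W\le h-a\). Hence
\[
  2a\,\Phi(-h-a)\le\E\st_h(a+W)\le2a\,\Phi(-h+a),
\]
and multiplying by \(r\tau\) gives \eqref{eq:sandwich}. The number
\(2r\beta_j^*\Phi(-h)\) lies between the same two bounds as \(\E\hat\beta_j\).
Since \(r\le1\) and the normal density is at most \(1/2\),
\begin{equation}
  \label{eq:error}
  \bigl|\E\hat\beta_j-2r\beta_j^*\,\Phi(-h)\bigr|
  \le|\beta_j^*a|=\frac{(\beta_j^*)^2\sqrt{n\nu}}{\sig}\longrightarrow0 .
\end{equation}
The limit of \(2r\beta_j^*\Phi(-h)\) can now be read from \eqref{eq:rh}.
\begin{itemize}
  \item If \(\delta<1/2\), then \(h\to\infty\) when \(\lambda_1>0\), and
        \(r\to0\) when \(\lambda_2>0\). Either way the limit is \(0\).
  \item If \(\delta=1/2\), then \(r=n/(n+\lambda_2)\) and \(h=b\) for all \(q\),
        which gives the stated value.
  \item If \(\delta>1/2\), then \(r\to1\) and \(h\to0\), so the limit is
        \(\beta_j^*\).
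\end{itemize}
Finally, if \(\lambda_1=\lambda_2=0\), then \(\hat\beta_j=\beta_j^*+\tau W\) has
mean \(\beta_j^*\). \qed

\subsection{Proof of Theorem~\ref{thm:variance}}
\label{app:variance}

By \eqref{eq:rep}, \(\Var\hat\beta_j=(r\tau)^2\Var\st_h(a+W)\). We make two
observations that hold for any weights.

First, suppose that \(h=b\nu^{-c}\) with \(b,c>0\). From \(r\le1\) and
\(x_+^2\le2e^x\) we get
\begin{equation}
  \label{eq:var-zero}
  \Var\hat\beta_j\le\tau^2\E\bigl[(|a|+|W|-h)_+^2\bigr]
  \le\frac{2\sig^2}{n\nu}\,e^{|a|-b\nu^{-c}}\,\E e^{|W|}\longrightarrow0 .
\end{equation}

Second, suppose that \(h\to h_0<\infty\). Soft thresholding is 1-Lipschitz in
both its argument and its threshold, so
\(|\st_h(a+W)-\st_{h_0}(W)|\le|a|+|h-h_0|\). The standard deviations of these two
variables differ by at most the same amount, which tends to zero. Therefore
\begin{equation}
  \label{eq:var-ratio}
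  \frac{\Var\hat\beta_j}{(r\tau)^2}\longrightarrow V(h_0)>0 .
\end{equation}

For \(\delta<1/2\), apply \eqref{eq:var-zero} with \(c=1/2-\delta\). For
\(\delta\ge1/2\), the threshold \(h\) tends to \(b\) or to \(0\), while
\(r\ge n/(n+\lambda_2)\) and \(\tau\to\infty\). By \eqref{eq:var-ratio}, the
variance tends to infinity. \qed

\subsection{Proof of Corollary~\ref{cor:ridge}}
\label{app:ridge}

Here \(h=0\), so
\[
  \Var\hat\beta_j=(r\tau)^2
  =\frac{n\sig^2}{\bigl(n\nu^{1/2}+\lambda_2\nu^{2\delta-1/2}\bigr)^2}.
\]
The denominator tends to \(\infty\), \(\lambda_2^2\), or \(0\) according as
\(\delta\) is below, equal to, or above \(1/4\). \qed

\subsection{Proof of Theorem~\ref{thm:weighted}}

\subsubsection{Expected Value}

The derivation of \eqref{eq:error} did not use the form of the weights, so we
again need only the limit of \(2r\beta_j^*\Phi(-h)\), now under
\eqref{eq:rh-weighted}. If \(\omega<1\), then \(r\to0\). If \(\omega\ge1\), then
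\(2\Phi(-h)\to1\), while \(r=n/(n+\lambda_2)\) for \(\omega=1\) and \(r\to1\) for
\(\omega>1\).

\subsubsection{Variance}

For \(\omega<1/2\), apply \eqref{eq:var-zero} with \(c=1/2-\omega\). Otherwise,
use \eqref{eq:var-ratio} together with
\[
  (r\tau)^2=\frac{n\sig^2}{\bigl(n\nu^{1/2}+\lambda_2\nu^{\omega-1/2}\bigr)^2}.
\]
If \(\omega=1/2\), then \(h=b\) and \((r\tau)^2\to n\sig^2/\lambda_2^2\). If
\(\omega>1/2\), then \(h\to0\) and \((r\tau)^2\to\infty\). \qed

\end{document}
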